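# Polynomial Uniform Convergence for Convex Concepts of Bounded Rank on the Boolean Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P_n$ be the uniform distribution on $X_n=\{0,1\}^n$. Let $F_{n,k}$ be the family of events $\{x\mid Vx\in K\}$, where $V$ is any real $k\times n$ matrix and $K$ is any convex subset of $\mathbb R^k$. For fixed $k\ge2$ its Vapnik-Chervonenkis dimension is exponential in $n$, even on every set of probability $1/2$. We show that it nevertheless has the polynomial uniform convergence property of Bertoni, Campadelli, Morpurgo and Panizza. The best exponent $\beta$ in their criterion $M(n,t)=O(n/t^\beta)$ lies between $\Omega(1/(k^3\log 2k))$ and $2/(k+1)$. If $k$ depends on $n$, polynomial uniform convergence and polynomial-sample learnability under $P_n$ both hold iff $k$ is bounded. For a single matrix $V$, the sample size bound is independent of $n$ and $V$. The proof also raises the exponent in a Littlewood-Offord inequality of Fox, Kwan and Spink from exponentially small to inverse polynomial in $k$.

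## 1 INTRODUCTION

In the distribution-free PAC model [Valiant, 1984], the sample size is governed by the Vapnik-Chervonenkis (VC) dimension. For a fixed distribution, [Bertoni et al., 1991] considered instead $M(n,t)$, the expected VC dimension of a $t$-sample divided by $t$. They proved that polynomial samples suffice for uniform convergence iff $M(n,t)=O(n/t^\beta)$ for some $\beta>0$. One may ask whether this criterion can be tightened. Can $\beta$ be fixed in advance? Does the criterion amount to a polynomial VC dimension once an unlikely set of points is discarded?

Specially built families easily give negative answers. In this work we show that both answers are negative for a basic geometric family under the uniform distribution: the convex concepts depending on $k$ arbitrary linear forms. Our lower bounds use the classical lattice paraboloid. The main contribution is the proof that the family satisfies the criterion at all, and with an exponent inverse polynomial in $k$.

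Convex sets in $\mathbb R^k$ are known to converge uniformly at a polynomial rate under bounded densities on bounded sets [Dudley, 1974; Bronshtein, 1976] and under log-concave distributions [Kur et al., 2019]. Convex concepts of few linear forms have been studied in Gaussian space [Vempala, 2010; Klivans et al., 2026]. Product distributions on $\mathbb R^k$ are treated in [Harms & Yoshida, 2020], which covers matrices whose rows have disjoint supports. Gaussian approximation [Bentkus, 2005] covers matrices with no dominant column, down to the accuracy of the central limit theorem.

For general $V$, however, the law of $Vx$ may resemble a lattice, a Cantor set or a density, depending on the direction and the scale. We know of no earlier sample size bound polynomial in $n$ and $1/\varepsilon$, even for $k=2$.

The closest result for arbitrary $V$ is [Fox et al., 2023, Theorem 1.9(2)], also used in [Grebennikov & Kwan, 2025]. If all atoms of $Vx$ have probability at most $\rho$, then any set in convex position has probability $O_k(\rho^{1/(k2^{k-1})})$. Uniform convergence requires more, since one must control neighbourhoods of convex surfaces, including flat ones, at a scale which a polynomial sample can resolve. Our argument does this, and improves the exponent above to $\Omega(1/(k^3\log 2k))$.

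Section 2 collects notation and known results. Section 3 states the main results and proves the lower bounds, and section 4 proves the upper bound. Section 5 gives applications.

## 2 PRELIMINARY DEFINITIONS AND RESULTS

Throughout, $P=P_n$ is uniform on $X_n$, and events are identified with boolean functions. Logarithms are natural unless a base is shown. The constants $c,c_1,c_2$ and those in $O(\cdot)$ are absolute, while those in $O_k(\cdot)$ may depend on $k$. We put
$$\kappa_k=k^3\log(2k).$$

For a sample of $t$ independent points, let $\nu^{(t)}_f$ be the relative frequency of $f$, and let
$$\Pi_F^{(t)}=\sup_{f\in F}|\nu^{(t)}_f-P(f)|.$$
Let $C^{(t)}$ be the size of a largest subset of the sample shattered by the family $F_n$ under consideration, and let $M(n,t)=E\,C^{(t)}/t$.

A family $\{(X_n,P_n,F_n)\}_{n\ge1}$ has *polynomial uniform convergence* if $\Pr(\Pi^{(t)}_{F_n}>\varepsilon)<\delta$ whenever $t$ is at least some fixed polynomial in $n,1/\varepsilon,1/\delta$. It is *polynomial-sample learnable* if some rule, given polynomially many labelled examples of any $f\in F_n$, outputs a function of error at most $\varepsilon$ with probability at least $1-\delta$. No time bound is imposed.

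**Theorem 2.1** [Bertoni et al., 1991] *Polynomial uniform convergence holds iff $M(n,t)=O(n/t^\beta)$ for some $\beta>0$. It implies polynomial-sample learnability.*

We need three further results.

**Theorem 2.2** [Sauer, 1972; Talagrand, 1994] *A family $G$ of VC dimension at most $d\ge1$ has at most $\sum_{i\le d}\binom ti$ traces on $t$ points. If $t\ge c\,\varepsilon^{-2}(d+\log(1/\delta))$, then $\Pr(\Pi_G^{(t)}>\varepsilon)\le\delta$.*

**Theorem 2.3** [Braverman et al., 2019, Theorem 2.6] *For every finite $\Omega\subset\mathbb R^d$ and $0<\gamma\le1/2$ there are $(d/\gamma)^{O(d)}$ subsets of $\Omega$, called containers, with the following property. The trace on $\Omega$ of any halfspace lies in a container having at most $\gamma|\Omega|$ additional points.*

**Theorem 2.4** [Boucheron et al., 2013, Theorem 5.3] *Let $\Phi:\{0,1\}^m\to\mathbb R$ satisfy $\sum_i(\Phi(x)-\Phi(x^{(i)}))^2\le v$ for all $x$, where $x^{(i)}$ is $x$ with bit $i$ flipped. For uniform $x$ and $u>0$, each of the events $\Phi\ge E\Phi+u$ and $\Phi\le E\Phi-u$ has probability at most $e^{-u^2/v}$.*

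## 3 POLYNOMIAL UNIFORM CONVERGENCE FOR CONVEX CONCEPTS

**Definition 3.1** *For $V\in\mathbb R^{k\times n}$, let $F_V$ consist of the events $\{x\in X_n\mid Vx\in K\}$ with $K\subseteq\mathbb R^k$ convex. The family of convex concepts of rank $k$ is $F_{n,k}=\bigcup_VF_V$.*

Equivalently, $F_{n,k}$ consists of the intersections of arbitrarily many halfspaces whose normals span at most $k$ dimensions. Our main result is the following.

**Theorem 3.1** *Let $k(n)$ be a sequence of positive integers and let $P_n$ be uniform. For $\{(X_n,P_n,F_{n,k(n)})\}_{n\ge1}$ the following conditions are equivalent:*

*C1. The family has polynomial uniform convergence.*

*C2. The family is polynomial-sample learnable.*

*C3. The sequence $k(n)$ is bounded.*

It follows from an upper bound and a lower bound.

**Theorem 3.2** *For all $n,k\ge1$ and $\varepsilon,\delta\in(0,1)$, we have $\Pr(\Pi^{(t)}_{F_{n,k}}>\varepsilon)\le\delta$ whenever*
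$$t\ \ge\ \Big(\frac{2k}{\varepsilon}\Big)^{c\kappa_k}+\frac{c}{\varepsilon^2}\Big(nk\kappa_k\log\frac{2k}{\varepsilon}+\log\frac1\delta\Big).$$
*For a single family $F_V$, the term containing $n$ can be omitted. Moreover, $F_{n,k}$ satisfies $M(n,t)=O_k(n/t^{\beta})$ with $\beta=c_2/\kappa_k>0$.*

**Theorem 3.3** *Let $k\ge2$, $2^{-2n/(k+1)}\le\varepsilon\le1/(64k)$ and $t_0=(64k\varepsilon)^{-(k+1)/2}$. There is $V\in\mathbb R^{k\times n}$ such that $F_V$ has the following properties.*

*(a) Every set of probability $\alpha$ contains a shattered set of size at least $\frac\alpha2(64k\varepsilon)^{-(k-1)/2}$.*

*(b) If $1\le t\le t_0$, then $M(n,t)\ge4\varepsilon$ and $\Pr(\Pi_{F_V}^{(t)}>\varepsilon)\ge1/3$.*

*(c) Every learning rule using at most $t_0$ examples has, for some target, error greater than $\varepsilon$ with probability at least $1/7$.*

*Proof.* Put $h=\lceil\log_2k\rceil$. Let $b$ be the largest integer such that $L=2^b$ and $B=2^hL^2$ satisfy $8B\le1/\varepsilon$. Then $b\ge1$, $L^2>1/(64k\varepsilon)$, and
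$$(k+1)b+h\le\tfrac{k+1}2\log_2(1/\varepsilon)\le n.$$
By reading disjoint groups of bits as binary numbers, we can therefore make $Vx=(u,w)$ uniform on the grid
$$\{0,\dots,L-1\}^{k-1}\times\{0,\dots,B-1\}.$$
This grid has $m=L^{k-1}B\ge2t_0$ points. For integers $|j|<B$, let $S_j$ consist of its points with $w=|u|^2+j$. These sets cover the grid, and each is in convex position, hence shattered by convex sets. The set $S_0$ has $L^{k-1}$ points and probability $1/B$.

(a) The image of a set of probability $\alpha$ has at least $\alpha m$ points. Some $S_j$ contains at least $\alpha m/(2B)=\alpha L^{k-1}/2$ of them.

(b) The expected number of distinct points of $S_0$ seen in the sample is $L^{k-1}(1-(1-1/m)^t)\ge t/(2B)\ge4\varepsilon t$.

For $T\subseteq S_0$, the set $K_T=\{w>|u|^2\}\cup T$ is convex. Let $T$ be the unseen part of $S_0$. Each point is unseen with probability at least $1/2$, so $|T|>|S_0|/4$ with probability at least $1/3$. In that case $K_T$ and $K_\emptyset$ have equal frequencies, while their probabilities differ by more than $1/(4B)\ge2\varepsilon$.

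(c) Take the target $K_T$ with $T\subseteq S_0$ uniformly random. Given the labelled sample, the labels of the unseen points of $S_0$ are fair coins. Thus the error conditional on $Vx\in S_0$ has mean at least $1/4$, and it exceeds $1/8$ with probability at least $1/7$. The total error then exceeds $1/(8B)\ge\varepsilon$. Averaging over $T$ gives a fixed target. □

Now fix $k\ge2$ and take $\varepsilon=2^{-2n/(k+1)}$ with $n$ large, so that $t_0=\Theta_k(2^n)$. Theorems 3.2 and 3.3 give the following limits on the criterion of Theorem 2.1.

**Corollary 3.1** *For fixed $k\ge2$, the VC dimension of $F_{n,k}$ is $\Omega_k(2^{n(k-1)/(k+1)})$ on every set of probability at least $1/2$. The supremum $\beta_k$ of the exponents for which $M(n,t)=O_{k,\beta}(n/t^\beta)$ satisfies*
$$\frac{c_2}{k^3\log(2k)}\le\beta_k\le\frac2{k+1}.$$

*Proof of Theorem 3.1.*

- C3 ⇒ C1 follows from Theorem 3.2.
- C1 ⇒ C2 is part of Theorem 2.1.
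- C2 ⇒ C3. If $k(n)$ is unbounded, then for each $k\ge2$ we have $F_{n,k}\subseteq F_{n,k(n)}$ for infinitely many $n$. Apply Theorem 3.3(c) with $\varepsilon=2^{-2n/(k+1)}$ and $\delta=1/8$. Since $n=O_k(\log(1/\varepsilon))$, a polynomial bounding the sample size must have degree at least $(k+1)/2$. This is impossible for all $k$. □

It remains to prove Theorem 3.2.

## 4 PROOF OF THE MAIN THEOREM

Fix $V$, with columns $v_1,\dots,v_n$. For $f\in F_V$, let $K_f$ be the convex hull of $\{Vx\mid f(x)=1\}$. Then $f(x)=1$ iff $Vx\in K_f$. We say that $Q\subseteq\mathbb R^k$ *decides* $f$ if either $Q\cap K_f=\emptyset$, or $f(x)=1$ for every $x\in X_n$ with $Vx\in Q$.

**Theorem 4.1** *For every $V\in\mathbb R^{k\times n}$ and $\varepsilon\in(0,1)$, there are $N\le(2k/\varepsilon)^{c_1\kappa_k}$ disjoint translates $Q_1,\dots,Q_N$ of a half-open parallelepiped such that, for every $f\in F_V$,*
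$$P\{x\mid Vx\text{ lies in some }Q_i\text{ which decides }f\}\ge1-\varepsilon.$$

The cells must be small enough that few points lie in undecided cells, and large enough that few cells carry almost all the probability. We express both requirements through one function.

Let $U$ have density $(1-\cos u)/(\pi u^2)$. Its characteristic function is $\varphi(z)=\max(1-|z|,0)$. For $\theta\in\mathbb R^k$ define
$$\psi(\theta)=\sum_{i=1}^n\big(1-\cos\langle\theta,v_i\rangle\big),\qquad q(\theta)=E\,e^{-\psi(U\theta)/(8k)}.$$
Since $\varphi\ge1/2$ on $[-1/2,1/2]$, a real random variable $W$ with characteristic function $\widehat W$ satisfies the following form of Esseen's inequality:
$$\Pr(|W-z|\le4)\le16\,E|\widehat W(U)|\qquad(z\in\mathbb R).\tag{1}$$

Lemma 4.2 will treat the vectors $\theta$ for which $q(\theta)$ is small, and Lemma 4.3 the others. We begin with a minimax version of the low-crossing partitions of [Matoušek, 1992].

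**Lemma 4.1** *There is an integer $s=(2k)^{O(k)}$ with the following property. Let $D$ be a nonempty finite set and $z:D\to\mathbb R^k$. Say that a halfspace $H$ splits $D'\subseteq D$ if $z(D')$ meets both $H$ and its complement. There is a random partition of $D$ into at most $s$ classes such that every fixed $H$, open or closed, splits the class of an independent uniform element of $D$ with probability at most $1/40$.*

*Proof.* There are finitely many partitions and traces of halfspaces, and the splitting probabilities are rational. By the minimax theorem, it suffices to find one good partition for each rational distribution on traces.

Every trace is realized as $\{y\mid\langle\theta,z(y)\rangle>a\}$ by an open set of pairs $(\theta,a)$ with no $z(y)$ on the boundary. Hence the given distribution is induced by the uniform distribution on a finite set $\Omega\subset\mathbb R^{k+1}$ of such pairs.

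For $y\in D$, the set $\{(\theta,a)\in\Omega\mid\langle\theta,z(y)\rangle>a\}$ and its complement are traces of halfspaces. Apply Theorem 2.3 with $\gamma=1/80$, and choose containers $\Omega^+$ and $\Omega^-$ for these two sets. Then $|\Omega^+\cap\Omega^-|\le|\Omega|/40$. Classify $y$ by the pair $(\Omega^+,\Omega^-)$. There are $(2k)^{O(k)}$ classes, and only elements of $\Omega^+\cap\Omega^-$ can split the corresponding class. □

The next lemma bounds the probability of a thin shell around a convex surface. As in [Fox et al., 2023], we divide the sum $Vx$ into independent blocks. We then follow each block through a sequence of shrinking classes. Typically, no direction makes all the blocks extreme in their classes at most levels. In a block which is not extreme, the shell has holes at many levels, and this makes it small, as for porous sets in fractal geometry.

**Lemma 4.2** *Let $R\ge1$ be an integer and $\lambda=(e^2s)^{-R}$. Let $A\subseteq X_n$, and suppose that for each $x\in A$ there is $\theta_x$ with*
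$$q(\theta_x)<\lambda,\qquad\langle\theta_x,Vy-Vx\rangle\le4\quad\text{for all }y\in A.\tag{2}$$
*Then $P(A)=O(ke^{-R/300})$.*

*Proof.* Assign each coordinate independently and uniformly to one of $2k$ blocks $I_1,\dots,I_{2k}$. Independently, draw $x$ uniformly. Write $x_j$ and $V_j$ for the restrictions of $x$ and $V$ to $I_j$.

In each block, independently, start with $D_{j,0}=\{0,1\}^{I_j}$ and do the following for $l=0,\dots,R-1$.

- Draw a partition of $D_{j,l}$ as in Lemma 4.1 for the map $V_j$, with a law depending only on $D_{j,l}$. Let $D_{j,l+1}$ be the class containing $x_j$.
- Independently draw $y_{j,l}$ uniformly from $D_{j,l}$, and put $d_{j,l}=V_jy_{j,l}-V_jx_j$.

The *history* of block $j$ at level $l$ consists of the blocks, the sets $D_{j,0},\dots,D_{j,l}$, and the partitions and points $y_{j,l'}$ drawn at earlier levels. Given this history, $x_j$ is uniform on $D_{j,l}$.

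*Step 1: a fixed direction.* Condition on the blocks. Call block $j$ *extreme for $\theta$* if $\langle\theta,d_{j,l}\rangle<0$ for at least $3R/4$ levels $l$.

Fix $\theta\ne0$ and consider $H=\{z\mid\langle\theta,z\rangle\le\langle\theta,V_jy_{j,l}\rangle\}$. Given the history, $V_jx_j\in H$ with probability at least $1/2$, by symmetry. By Lemma 4.1, the event $V_jD_{j,l+1}\subseteq H$ therefore has conditional probability at least $19/40$. This event is determined by the history at level $l+1$, and it implies $\langle\theta,d_{j,l}\rangle\ge0$. The number of levels at which it occurs dominates a binomial variable with parameters $R$ and $19/40$. Hoeffding's inequality gives
$$\Pr(\text{block }j\text{ is extreme for }\theta)\le e^{-2(9/40)^2R}\le e^{-R/10}.\tag{3}$$
For $\theta=0$ this is trivial.

*Step 2: all directions.* Let $E_1$ be the event that, for some $\theta$, all $2k$ blocks are extreme. We use a compression argument in the style of [Littlestone & Warmuth, 1986].

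Given such a $\theta$, let $p$ be the point nearest the origin in the convex hull of those $d_{j,l}$ with $\langle\theta,d_{j,l}\rangle<0$. Then $p\ne0$, and these vectors satisfy $\langle p,d_{j,l}\rangle\ge|p|^2$. Thus all blocks are extreme for $-p$. Carathéodory's theorem, applied in the hyperplane $\langle p,\cdot\rangle=|p|^2$, puts $p$ in the hull of at most $k$ of the vectors. It is also the point of this smaller hull nearest the origin, so these vectors determine it.

There are at most $(2eR)^k$ sets of at most $k$ indices $(j,l)$. For each such set, at least $k$ blocks are not involved in it. They are independent of one another and of the resulting $p$. By (3), $\Pr(E_1)\le(2eRe^{-R/10})^k$. Since also $\Pr(E_1)\le1$,
$$\Pr(E_1)\le2eRe^{-R/10}.\tag{4}$$

*Step 3: near ties.* Let $E_2$ be the event that $x\in A$ and $|\langle\theta_x,d_{j,l}\rangle|\le4$ for some $j,l$. In this step the blocks are random.

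Fix $j,l$ and put $\tau=(es)^{-R}$. Each partition has at most $s$ classes, so $E(|D_{j,0}|/|D_{j,l}|)\le s^l$. By Markov's inequality, $|D_{j,l}|<\tau|D_{j,0}|$ has probability at most $e^{-R}$.

Condition on $x\in A$, on the blocks, and on a set $D_{j,l}$ of size at least $\tau|D_{j,0}|$. By (1), the probability that $|\langle\theta_x,d_{j,l}\rangle|\le4$ is at most
$$\frac{16}{\tau}\,E_U\prod_{i\in I_j}\big|\cos(U\langle\theta_x,v_i\rangle/2)\big|.$$
The blocks are independent of $x$, and $1-|\cos(u/2)|\ge(1-\cos u)/4$. Each $i$ lies in $I_j$ independently with probability $1/(2k)$. The average of the last display over the blocks is therefore at most $16q(\theta_x)/\tau\le16e^{-R}$. Summing over $j,l$ gives
$$\Pr(E_2)\le34kRe^{-R}.\tag{5}$$

*Step 4: holes.* If $x\in A$ and neither $E_1$ nor $E_2$ occurs, then for some $j$
$$x\in A\quad\text{and}\quad\langle\theta_x,d_{j,l}\rangle>4\text{ for more than }R/4\text{ levels }l.\tag{6}$$
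Fix $j$, and condition on the blocks and on the bits of $x$ outside $I_j$. Let $A'$ be the set of values of $x_j$ for which $x\in A$. Call $D\subseteq\{0,1\}^{I_j}$ *porous* if some halfspace disjoint from $V_jA'$ contains $V_jy$ for at least a tenth of the elements $y\in D$.

If $D_{j,l}$ is porous, Lemma 4.1 shows that $D_{j,l+1}$ misses $A'$ with conditional probability at least $1/10-1/40=3/40$. Let $n_l$ count the porous levels before $l$. Then
$$(40/37)^{n_l}\,\mathbf 1[D_{j,l}\cap A'\ne\emptyset]$$
is a supermartingale starting at a value at most $1$. Consequently
$$\Pr(x\in A,\ n_R\ge R/20)\le(37/40)^{R/20}\le e^{-R/300}.$$

Next condition also on $x\in A$ and on all the sets $D_{j,l}$. The points $y_{j,l}$ remain independent and uniform in their sets. By (2), the halfspace $\{z\mid\langle\theta_x,z-V_jx_j\rangle>4\}$ misses $V_jA'$. At each non-porous level, the inequality $\langle\theta_x,d_{j,l}\rangle>4$ thus has probability less than $1/10$. By Hoeffding's inequality, it holds at $R/5$ or more such levels with probability at most $e^{-R/50}$.

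Since $R/20+R/5=R/4$, event (6) has probability at most $e^{-R/300}+e^{-R/50}$. Summing over $j$ and adding (4) and (5) proves the lemma. □

For the remaining directions we show that one small amount of concentration forces almost all the probability into few intervals. This is a small-ball relative of the question on the number of subset sums studied in [Jain et al., 2021]. The use of relative entropy resembles the proof of Chang's inequality in [Impagliazzo et al., 2014].

**Lemma 4.3** *Let $0<\rho,\gamma\le1$ and $E\,e^{-\psi(U\theta)}\ge\rho$. There is a union of at most $(2/(\rho\gamma))^{500}$ intervals of length $1$ which contains $\langle\theta,Vx\rangle$ with probability at least $1-\gamma$.*

*Proof.* Put $a_i=\langle\theta,v_i\rangle$. Let $Y_1,\dots,Y_n$ be independent integers with law $\mu(y)=2^{-|y|}/3$, and let $T=\sum a_iY_i$. For $z$ in the additive group generated by the $a_i$, define
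$$p(z)=E\,\varphi(z-T)\in(0,1],\qquad g(z)=-\log p(z).$$

We first bound the increments of $\sqrt g$. Reweight the law of $Y$ by the density $\varphi(z-T)/p(z)$, and let $\mu_i$ be the new law of $Y_i$. The density is at most $1/p(z)$, so the new joint law has relative entropy at most $g(z)$ with respect to $\mu^n$. Since $\mu^n$ is a product measure,
$$\sum_i\mathrm{KL}(\mu_i\|\mu)\le g(z).$$
Shifting the $i$-th summation variable gives
$$\frac{p(z\pm a_i)}{p(z)}=E_{y\sim\mu_i}\frac{\mu(y\pm1)}{\mu(y)}.$$
The ratio inside the expectation lies in $[1/2,2]$ and has mean $1$ under $\mu$. Also $|\log u|\le2|u-1|$ for $u\ge1/2$. Hence $|g(z\pm a_i)-g(z)|$ is at most three times the total variation distance between $\mu_i$ and $\mu$. By Pinsker's inequality, its square is at most $\frac92\mathrm{KL}(\mu_i\|\mu)$. It follows that
$$\sum_i\max_\pm\Big(\sqrt{g(z\pm a_i)}-\sqrt{g(z)}\Big)^2\le\frac92.\tag{7}$$
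Here we used $|\sqrt{g'}-\sqrt g|\le|g'-g|/\sqrt g$. If $g(z)=0$, all the increments vanish.

Take independent uniform $x,x',b\in X_n$ and set
$$W=\sum_ia_ib_i(x_i-x_i'),\qquad\Phi=\sqrt{g(W)}.$$
Flipping $x_i$, $x'_i$ or $b_i$ changes $W$ by $0$ or $\pm a_i$. By (7), Theorem 2.4 applies to $\Phi$ with $v=14$.

The characteristic functions of $Y_i$ and $b_i(x_i-x_i')$ satisfy, respectively,
$$\frac1{1+4(1-\cos u)}\ge e^{-4(1-\cos u)},\qquad1-\frac{1-\cos u}4\ge e^{-(1-\cos u)}.$$
Therefore, by Jensen's inequality,
$$E\,p(W)=E\,\varphi(W-T)\ge E\,e^{-5\psi(U\theta)}\ge\rho^5.$$
Put $L=\log(2/\rho^5)$. As $p\le1$, we obtain $\Pr(\Phi\le\sqrt L)\ge e^{-L}$. The lower tail bound in Theorem 2.4 forces $E\Phi\le(1+\sqrt{14})\sqrt L\le5\sqrt L$. The upper tail bound then shows that, with probability at least $1-\gamma/2$,
$$g(W)\le L':=50L+28\log(2/\gamma).$$

If $g(z)\le L'$, then $\Pr(|T-z|<1)\ge e^{-L'}$. A set of such points at mutual distances at least $2$ has at most $e^{L'}$ elements. Thus all such points are covered by at most $e^{L'}$ intervals of length $4$.

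Finally, $\langle\theta,Vx-Vx'\rangle=W+W'$, where $W'$ is defined with $1-b_i$ in place of $b_i$ and has the same law as $W$. With probability at least $1-\gamma$, this sum lies in a fixed union of at most $e^{2L'}$ intervals of length $8$. Fix a value of $x'$ for which this remains true, and note that $8e^{2L'}\le(2/(\rho\gamma))^{500}$. □

We can now choose the cells.

*Proof of Theorem 4.1.* Choose $R=O(\log(2k/\varepsilon))$ so that the bound in Lemma 4.2 is at most $\varepsilon/2$, and let $\lambda=(e^2s)^{-R}$. By finiteness, there is $\eta>0$ such that $\operatorname{dist}(Vx,K_f)\ge\eta$ whenever $f\in F_V$, $K_f\ne\emptyset$ and $f(x)=0$. The value of $\eta$ will not affect $N$.

The set
$$\Theta=\{\theta\mid|\theta|\le2/\eta,\ q(\theta)\ge\lambda\}$$
is compact and contains a neighbourhood of $0$. As in the construction of an Auerbach basis, choose $\theta_1,\dots,\theta_k\in\Theta$ maximizing $|\det(\theta_1,\dots,\theta_k)|$. For $\theta=\sum\alpha_i\theta_i$, put $\|\theta\|=\sum|\alpha_i|$. By Cramer's rule, $\|\theta\|\le k$ on $\Theta$.

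Divide $\mathbb R^k$ into cells according to the integers $\lfloor k\langle\theta_i,z\rangle\rfloor$, $1\le i\le k$. On one cell, $\langle\theta,\cdot\rangle$ varies by at most $\|\theta\|/k$.

*Few cells suffice.* By Jensen's inequality, $E\,e^{-\psi(U\theta_i)}\ge\lambda^{8k}$. Apply Lemma 4.3 to each $\theta_i$ with $\gamma=\varepsilon/(2k)$. With probability at least $1-\varepsilon/2$, the point $Vx$ lies in one of
$$N\le\Big[(k+1)\big(4k\lambda^{-8k}/\varepsilon\big)^{500}\Big]^k$$
fixed cells. Since $\log(1/\lambda)=O(Rk\log2k)$, we have $\log N=O(\kappa_k\log(2k/\varepsilon))$.

*Undecided cells have small probability.* Fix $f$, and let $A$ consist of the $x$ for which the cell of $Vx$ does not decide $f$. For $x\in A$, this cell contains a point of $K_f$ and a point $Vx'$ with $f(x')=0$. Separating $Vx'$ from $K_f$ gives $\theta_x\ne0$ such that
$$\langle\theta_x,Vx'-z\rangle\ge\eta|\theta_x|\qquad\text{for all }z\in K_f.$$
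Scale so that $\|\theta_x\|=2k$. Taking $z$ in the same cell as $Vx'$ gives $\eta|\theta_x|\le2$. But $\|\theta_x\|>k$, so $\theta_x\notin\Theta$. Hence $q(\theta_x)<\lambda$.

If $y\in A$, the cell of $Vy$ contains some $z\in K_f$, and
$$\langle\theta_x,Vy\rangle\le\langle\theta_x,z\rangle+2\le\langle\theta_x,Vx'\rangle+2\le\langle\theta_x,Vx\rangle+4.$$
Thus (2) holds, and Lemma 4.2 gives $P(A)\le\varepsilon/2$. □

*Proof of Theorem 3.2.* Apply Theorem 4.1 with $\varepsilon/2$, and put $N=\lfloor(4k/\varepsilon)^{c_1\kappa_k}\rfloor$. Let $G$ consist of the events "$V'x$ lies in a union of at most $N$ translates of $[0,1)^k$", with $V'\in\mathbb R^{k\times n}$ arbitrary. After a linear change of coordinates, the cells deciding any $f\in F_{n,k}$ give $g_0,g_1\in G$ with
$$g_1\le f,\qquad g_0\le1-f,\qquad P(g_0)+P(g_1)\ge1-\varepsilon/2.\tag{8}$$
Consequently $\Pi^{(t)}_{F_{n,k}}\le\Pi^{(t)}_G+\varepsilon/2$.

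An event of $G$ is described by $p=k(n+N)$ real parameters; unused cubes can be placed far away. Membership of a given $x$ is a fixed boolean function of $2kN$ inequalities which are affine in the parameters. No $p+1$ affine inequalities in $p$ variables realize all truth patterns. So if $G$ shatters $d\ge p$ points, Theorem 2.2 gives $2^d\le(2ekNd/p)^p$. The VC dimension of $G$ is therefore
$$d=O\big(k(n+N)\log(2kN)\big).$$
The stated sample size now follows from Theorem 2.2. For a single $V$, we need only the unions of $N$ fixed cells, whose VC dimension is at most $N$.

To bound $M$, take $\varepsilon=\delta=t^{-\beta}$ with $\beta=c_2/\kappa_k$. Choose $c_2$ so small that $\beta\le1/8$ and $N=O_k(t^{1/4})$. Since $M\le1$, we may assume that $n<t^\beta$ and that $t$ is large in terms of $k$. Then $d=O_k(t^{1/4}\log t)$, and $\Pi_G^{(t)}\le\varepsilon/2$ with probability at least $1-\varepsilon$.

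On this event, each pair in (8) determines $f$ on all but at most $3\varepsilon t/2$ sample points. Hence $F_{n,k}$ has at most $(t+1)^{2d}2^{3\varepsilon t/2}$ traces on the sample. This number is at least $2^{C^{(t)}}$, so
$$M(n,t)\le\frac{5\varepsilon}2+\frac{2d\log_2(t+1)}t=O_k(t^{-\beta}).\qquad\square$$

This completes the proofs of Theorem 3.1 and Corollary 3.1.

## 5 DISTRIBUTION-DEPENDENT PAC LEARNING AND OTHER APPLICATIONS

Theorem 3.1 concerns sample size. When the linear forms are known, learning is also efficient.

**Theorem 5.1** *Fix $k$. Given a rational $k\times n$ matrix $V$, the family $F_V$ can be learned under the uniform distribution from $(2k/\varepsilon)^{O(\kappa_k)}+O(\varepsilon^{-2}\log(1/\delta))$ examples, in time polynomial in this number and the encoding length of $V$.*

*Proof.* Output the convex hull of the images of the positive examples, represented by the list of these images. Membership can be tested by linear programming. The resulting $g\in F_V$ satisfies $g\le f$ and $\nu_g^{(t)}=\nu_f^{(t)}$. Its error is $P(f)-P(g)\le2\Pi^{(t)}_{F_V}$, and Theorem 3.2 applies. □

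Convex concepts also have approximations whose number of halfspaces is independent of $n$.

**Theorem 5.2** *For every $f\in F_{n,k}$ and $\varepsilon\in(0,1)$, there is an intersection $g\ge f$ of at most $(2k/\varepsilon)^{c_1\kappa_k}$ halfspaces with $P(g\ne f)\le\varepsilon$.*

*Proof.* Let $f\in F_V$; we may assume $K_f\ne\emptyset$. For each cell $Q_i$ of Theorem 4.1 which misses $K_f$, the convex hull of $Q_i\cap VX_n$ is compact and misses $K_f$. Choose a halfspace containing $K_f$ and missing this hull. The intersection of these halfspaces agrees with $f$ on every deciding cell. □

Finally we improve the inequality of [Fox et al., 2023]. Their statement uses random signs, which is equivalent to ours by an affine change of variables.

**Theorem 5.3** *Let $V\in\mathbb R^{k\times n}$ and $\rho=\max_zP(Vx=z)$. If no point of $S\subseteq\mathbb R^k$ lies in the convex hull of the others, then*
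$$P(Vx\in S)\le(2k+1)\,\rho^{1/(1+c_1\kappa_k)}.$$

*Proof.* Put $\varepsilon=2k\rho^{1/(1+c_1\kappa_k)}$; we may assume $\varepsilon<1$. Take the cells of Theorem 4.1. From each cell containing at least two points of $S\cap VX_n$, choose one such point. The hull of the chosen points contains no other point of $S$, so none of these cells decides the corresponding concept. Every other cell contributes at most $\rho$. Hence $P(Vx\in S)\le\varepsilon+N\rho$, which gives the bound. □

The sets $S_0$ in the proof of Theorem 3.3 show that the exponent in such an inequality cannot exceed $2/(k+1)$ for $k\ge2$.

## 6 CONCLUSIONS AND OPEN PROBLEMS

Under the uniform distribution, convex concepts have polynomial uniform convergence exactly when their rank is bounded. For fixed rank $k\ge2$ they satisfy the criterion of [Bertoni et al., 1991], although their VC dimension is exponential on every set of constant probability. Their best exponent is $\beta_k=k^{-\Theta(1)}$, so no single exponent serves all these families.

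We have not determined the exact order of $\beta_k$. In particular, we do not know whether $\beta_k=\Omega(1/k)$.

It is also open whether a bound polynomial in $n$ and $1/\varepsilon$ holds, for fixed $k$, under every product distribution on $X_n$. A bound independent of $n$ is then impossible even for one matrix. If each bit equals $1$ with probability $1/n$ and the columns of $V$ are distinct points of a circle, the $n$ unit vectors are shattered and have total probability at least $1/e$.
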